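# The Likelihood Ratio Test for One More Sinusoid: A Short Proof of Its Asymptotic Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fixed sum of $K$ sinusoids is observed at $n$ consecutive times in white Gaussian noise. A theorem of Nadler and Kontorovich states that the log likelihood ratio between orders $K+1$ and $K$ is asymptotically distributed as half the maximum of a $\chi^2$ random field. Their proof confines the fit to a finite parameter set that contains the true values. We give a short proof for unrestricted maximum likelihood, in which fitted frequencies may coalesce and fitted amplitudes are unbounded. It rests on one geometric series identity, which moves arbitrary frequencies to neighboring Fourier frequencies at bounded cost. For a fixed signal, the two random variables differ by $O(1/\ln n)$ with probability tending to one, and their distribution functions differ uniformly by $O(1/\ln n)$.**

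***Index Terms*—sinusoids in noise, generalized likelihood ratio test, model order, exponential sums, maxima of random fields.**

## I. Introduction

A standard way to count the sinusoids in a noisy record is to add them one at a time, until the gain in log likelihood falls below a threshold. The false alarm rate of this rule is governed by the gain $G_K$ from the first superfluous sinusoid. Nadler and Kontorovich [8, Theorem 1] identified the asymptotic distribution of $G_K$ and built a penalty term on it.

The difficulty in proving their theorem is that the extra frequency is free. It may approach another fitted frequency, or $0$ or $\pi$, while the amplitudes diverge, so estimates expressed through the amplitudes are not uniform.

In this paper we prove the theorem, for a fixed signal in white Gaussian noise, without estimating any fitted amplitude. We show that a sum of a few sinusoids is a combination of truncated exponentials at nearby Fourier frequencies, with coefficients controlled by the norm of the sum. A union bound and a quadratic identity then show that $G_K$ is close to half the maximum of the field. The proof needs no consistency theory, grid refinement, conditioning hypothesis or excursion formula.

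Section II formulates the problem and reviews earlier work. Section III states the theorem and two consequences, and Section IV is a brief discussion. The proof is in the appendix.

## II. Testing for an Additional Sinusoid

### A. Problem Formulation

Write $\mathbf{sin}_{\omega,\phi}=(\sin(\omega t+\phi))_{t=1}^n$. The observation is

$$\mathbf x=s+\xi,\qquad s=\sum_{j=1}^K s_j,\qquad s_j=a_j\,\mathbf{sin}_{\omega_j,\phi_j},\tag{1}$$

where $\xi\sim\mathcal N(0,I_n)$. By aliasing, the frequency of any sampled sinusoid can be taken in $[0,\pi]$. The parameters do not depend on $n$, and $K$ is the true order: the $\omega_j\in[0,\pi]$ are distinct and no $s_j$ vanishes identically. Thus each $\|s_j\|^2/n$ has a positive limit.

Let $M_k\subset\mathbb R^n$ be the set of all sums of $k$ sinusoids, with arbitrary frequencies, phases and (possibly zero) amplitudes. The generalized likelihood ratio test (GLRT) statistic is

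$$G_K=\tfrac12\inf_{g\in M_K}\|\mathbf x-g\|^2-\tfrac12\inf_{g\in M_{K+1}}\|\mathbf x-g\|^2.\tag{2}$$

This equals $\ln[\mathcal L(\hat\theta_{K+1},\mathbf x)/\mathcal L(\hat\theta_K,\mathbf x)]$ whenever the maximum likelihood estimates exist.

### B. Previous and Related Work

Tests based on periodogram ordinates go back to Fisher [4]. Quinn [10] extended his work to likelihood ratio tests for additional sinusoids.

The closest work is [8]. Its appendix restricts the frequencies and phases to finite sets that contain the true values and satisfy a lower bound on Gram matrices. It then shows that the true values are recovered exactly, so that the residual at order $K$ is the noise projected off the $K$ true sinusoids. This step does not carry over to (2). For frequencies in $(0,\pi)$, freeing the phases alone lowers the squared residual by a further $\chi^2_K$ variable. Such gains have to be shown to cancel between the two orders.

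Kliger and Francos [7] treat 2-D sinusoids in colored noise, over a compact parameter set. They split the overfitted least squares criterion into the criterion of the correct order and a noise periodogram term, with a remainder that is $o(\ln n)$ in our normalization. We use the same idea of splitting, but need a remainder $o(1)$.

Our tools also have precedents. Near orthogonality of exponential sums with separated spectra is proved for narrow clusters in [1], and for general sums in continuous time in [2]. Here it follows directly from Lemma 1. Fourier-domain $\ell_1$ bounds that need no frequency separation are central to the reproducing filters of [6], [9]. The operator in the proof of Lemma 1 is a discrete analogue of the one in von Golitschek's proof of Müntz's theorem [5]. None of these results is assumed below.

## III. Main Results

Let $V_K$ be the span of $s_1,\dots,s_K$, and let $P_K^\perp$ be the projection onto its orthogonal complement, with $P_0^\perp=I$. Define

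$$\eta_K(\omega,\phi)=\frac{\langle\xi,P_K^\perp\mathbf{sin}_{\omega,\phi}\rangle}{\|P_K^\perp\mathbf{sin}_{\omega,\phi}\|},\tag{3}$$

with $\eta_K=0$ where the denominator vanishes. Suprema of $\eta_K^2$ are over $\omega,\phi\in(0,2\pi)$. By periodicity, and continuity where the denominator is nonzero, they may equally be taken over all real $\omega,\phi$. We put $T=\sup\eta_0^2$, so that $T/2$ is the statistic $G_0$ computed from the noise alone.

### A. The GLRT and the maximum of a random field

**Theorem 1:** *Let $\mathbf x$ follow the model (1), with a fixed signal of true order $K$. There are constants $B,c>0$, depending only on $K$, such that for all sufficiently large $n$, with probability at least $1-n^{-c}$,*

$$|2G_K-T|\le\frac{B}{\ln n}\qquad\text{and}\qquad\big|\sup\eta_K^2-T\big|\le\frac{B}{\ln n}.\tag{4}$$

*In particular, $G_K-\frac12\sup\eta_K^2\to0$ in probability. Moreover,*

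$$\sup_{y\in\mathbb R}\Big|\Pr[G_K\le y]-\Pr\big[\tfrac12\sup\eta_K^2\le y\big]\Big|=O\Big(\frac1{\ln n}\Big),\tag{5}$$

*and (5) also holds with $\eta_0$ in place of $\eta_K$.*

The idea of the proof is as follows. A good fit must spend $K$ of its frequencies in narrow bands around the true ones. These bands hold too little noise to attract the spare sinusoid, which therefore lies outside them. There it is almost orthogonal to the rest of the fit, so its gain $T$ simply adds to whatever was gained inside the bands. The latter gain cancels in (2) and is never computed.

### B. False alarm probability

By the last assertion of the theorem, for any thresholds $\gamma_n$,

$$\Pr[G_K>\gamma_n]=\Pr[T/2>\gamma_n]+O(1/\ln n).$$

A threshold calibrated on pure noise thus has the same asymptotic level for every fixed signal. This makes precise the approximation in [8, Eq. (31)].

### C. Unknown noise level

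If the noise variance is fixed but unknown, the statistic becomes $\tilde G_K=\frac n2\ln(D_K/D_{K+1})$, where $D_k=\inf_{g\in M_k}\|\mathbf x-g\|^2$. It is scale invariant, so we may take the variance to be one. Estimate (b) of the appendix gives $D_k=\|\xi\|^2+O_P(\ln n)$ for $k=K,K+1$. Since $\|\xi\|^2=n+O_P(\sqrt n)$,

$$\tilde G_K=\frac n2\ln\Big(1+\frac{2G_K}{D_{K+1}}\Big)=G_K+O_P\Big(\frac{\ln n}{\sqrt n}\Big).$$

Hence $\tilde G_K-\frac12\sup\eta_K^2\to0$ in probability as well.

## IV. Summary and Discussion

The GLRT and the maximum of the field $\eta_K^2$ both measure the gain from adding one free sinusoid to a family of narrowband signals. A single estimate shows that this gain hardly depends on the family. Coalescing frequencies and the endpoints $0,\pi$ need no separate treatment.

The result is asymptotic. Our constants grow rapidly with $K$, and they do not account for the accuracy seen at short record lengths in the simulations of [8].

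## Appendix

### A. Proof of Theorem 1

We first derive the theorem from four estimates, and then prove these in Lemmas 1 and 2. Put

$$Q(h)=\|\xi\|^2-\|\xi-h\|^2=2\langle\xi,h\rangle-\|h\|^2,\qquad Q[S]=\sup_{h\in S}Q(h).$$

For a subspace $S$, the value $Q[S]$ is the squared norm of the projection of $\xi$ onto $S$. Adjoining $\mathbf{sin}_{\omega,\phi}$ to $V_K$ raises it by $\eta_K(\omega,\phi)^2$. Together with (2), this gives

$$\begin{aligned}2G_K&=Q[M_{K+1}-s]-Q[M_K-s],\\ \sup\eta_K^2&=Q[V_K+M_1]-Q[V_K],\\ T&=Q[M_1].\end{aligned}\tag{6}$$

For $K=0$ the three quantities coincide, so assume $K\ge1$.

Let $\delta=(\ln n)^2/n$. Let $A_r$ be the set of points of $[0,\pi]$ within distance $r$ of some $\omega_j$, and let $M_k(A)$ be the set of sums of $k$ sinusoids with frequencies in $A$. Lemma 2 provides constants $C,c>0$, depending only on $K$, such that for large $n$ the following hold with probability at least $1-n^{-c}$:

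- **(a)** If $h\in M_{2K+1}(A)$ and $h'\in M_{2K+1}(A')$, where $A,A'\subset[0,\pi]$ are at distance at least $\delta$, then $|\langle h,h'\rangle|\le\epsilon\|h\|\|h'\|$, with $\epsilon=2\pi C^2/(\ln n)^2$.
- **(b)** $|\langle\xi,h\rangle|\le3C\sqrt{\ln n}\,\|h\|$ for all $h\in M_{2K+1}$.
- **(c)** $|\langle\xi,h\rangle|\le\sqrt{\ln n}\,\|h\|$ for all $h\in M_{2K+1}(A_{2\delta})$.
- **(d)** $T>\ln n$.

We work on this event and set $R=6C\sqrt{\ln n}$. By (b) and (c),

$$h\in M_{2K+1},\ Q(h)\ge0\quad\Longrightarrow\quad\|h\|\le R,\tag{7}$$

$$h\in M_{2K+1}(A_{2\delta})\quad\Longrightarrow\quad Q(h)\le\ln n.\tag{8}$$

Take $n$ so large that $\epsilon\le\frac12$, the $\omega_j$ are more than $2\delta$ apart, and $\frac34\|s_j\|^2>R^2$ for every $j$.

*Step 1: A good fit has a frequency near each true one.* Let $g$ be a sum of $K$ or $K+1$ sinusoids with $Q(g-s)\ge0$. Suppose that none of its frequencies is within $\delta$ of $\omega_j$. The same is then true of $w=g-\sum_{i\ne j}s_i$, so (a) gives

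$$\|g-s\|^2=\|w-s_j\|^2\ge\|w\|^2-\|w\|\|s_j\|+\|s_j\|^2\ge\tfrac34\|s_j\|^2>R^2.$$

This contradicts (7). Hence $g$ has a frequency in each of the $K$ disjoint intervals that form $A_\delta$. Since $g=s$ gives $Q=0$, only such $g$ matter in the first line of (6). Therefore

$$2G_K=Q[H_0+M_1]-Q[H_0],\qquad H_0=M_K(A_\delta)-s.\tag{9}$$

*Step 2: The gain of the spare sinusoid is additive.* We claim that every set $H$ with $0\in H\subset M_{2K}(A_\delta)$ satisfies

$$\big|Q[H+M_1]-Q[H]-T\big|\le2\epsilon R^2.\tag{10}$$

Let $h\in H$ and $v\in M_1$. If either $Q(v)$ or $Q(h+v)$ exceeds $\ln n$, then by (8) the frequency of $v$ is outside $A_{2\delta}$. In that case (a) gives

$$|Q(h+v)-Q(h)-Q(v)|=2|\langle h,v\rangle|\le2\epsilon\|h\|\|v\|.\tag{11}$$

Since $Q[H+M_1]\ge T>\ln n$, this supremum may be restricted to pairs with $Q(h+v)>\ln n$. For such pairs, (11) and (7) give

$$\|h\|\|v\|\le\|h\|^2+\|v\|^2-\|h\|\|v\|\le\|h+v\|^2\le R^2.$$

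So (11) yields $Q[H+M_1]\le Q[H]+T+2\epsilon R^2$.

Conversely, the suprema $Q[H]$ and $T$ may be restricted to $Q(h)\ge0$ and $Q(v)>\ln n$. Then $\|h\|,\|v\|\le R$ by (7), and (11) yields $Q[H+M_1]\ge Q[H]+T-2\epsilon R^2$. This proves (10).

Taking $H=H_0$ and $H=V_K$ in (10), and using (9) and (6), proves (4) with $B=144\pi C^4$.

*Step 3: Distribution functions.* To pass from (4) to (5), we use a general anti-concentration inequality [3, Theorem 2.1]. If $Z$ is the almost surely finite supremum of a separable Gaussian process with mean zero and unit variance, then

$$\Pr[|Z-z|\le\tau]\le4\tau(\mathbb EZ+1)\qquad(z\in\mathbb R,\ \tau\ge0).$$

This applies to $Z=\sqrt T=\sup\{\langle\xi,v\rangle:v\in M_1,\ \|v\|=1\}$, whose mean is $O(\sqrt{\ln n})$ by Lemma 2.

Let $Y$ be $2G_K$ or $\sup\eta_K^2$. On our event, (4) and (d) give $|\sqrt Y-\sqrt T|\le\tau$, where $\tau=B(\ln n)^{-3/2}$. Hence, uniformly in $y\ge0$,

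$$\big|\Pr[Y\le y]-\Pr[T\le y]\big|\le n^{-c}+\Pr\big[|\sqrt T-\sqrt y|\le\tau\big]=O(1/\ln n).$$

Both forms of (5) follow. □

It remains to establish (a)–(d). Frequencies of complex exponentials are taken on the circle $\mathbb R/2\pi\mathbb Z$, and the Fourier frequencies are the multiples of $2\pi/n$. Let $e_\theta=(e^{i\theta t})_{t=1}^n$. For $1\le u\le n$, let $e_{\theta,u}$ be the vector $e_\theta$ with its entries at $t>u$ set to zero.

**Lemma 1:** *Let $h\in\mathbb C^n$ be a linear combination of $\{e_\mu:\mu\in\Lambda\}$, where $|\Lambda|\le m\le n$. Then*

$$h=\sum_{\theta,u}b_{\theta,u}\,e_{\theta,u}\qquad\text{with}\qquad\sum_{\theta,u}|b_{\theta,u}|\le\frac{C\|h\|}{\sqrt n},\tag{12}$$

*where $\theta$ ranges over the Fourier frequencies within $\pi m/n$ of $\Lambda$, and $C=(1+\sqrt m)(1+\pi m)^m$.*

*Proof:* Suppose that $\lambda\in\Lambda$ is not a Fourier frequency. At least $m$ Fourier frequencies lie within $\pi m/n$ of $\lambda$, so one of them, $\theta$, is not in $\Lambda$. Define the linear map

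$$Jf=\sum_{u=1}^n f_ue^{-i\theta u}\,e_{\theta,u},\qquad\text{that is,}\qquad(Jf)_t=\sum_{u=t}^nf_ue^{i\theta(t-u)}.$$

For $\mu\ne\theta$, summing a geometric series gives

$$\big(1-e^{i(\mu-\theta)}\big)Je_\mu=e_\mu-e^{i(n+1)(\mu-\theta)}e_\theta.$$

Consequently the vector

$$h'=h-\big(1-e^{i(\lambda-\theta)}\big)Jh$$

is a combination of exponentials with frequencies in $(\Lambda\setminus\{\lambda\})\cup\{\theta\}$.

The difference $h-h'$ is a combination of the $e_{\theta,u}$. The absolute values of its coefficients sum to at most $\frac{\pi m}n\sum_u|h_u|\le\pi m\|h\|/\sqrt n$. Since $\|e_{\theta,u}\|\le\sqrt n$, it follows that $\|h'\|\le\rho\|h\|$, where $\rho=1+\pi m$.

Repeat this once for each member of $\Lambda$ that is not a Fourier frequency. The coefficients split off have absolute sum at most

$$(\rho-1)(1+\rho+\dots+\rho^{m-1})\frac{\|h\|}{\sqrt n}\le\rho^m\frac{\|h\|}{\sqrt n}.$$

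What remains has norm at most $\rho^m\|h\|$, and is a combination of at most $m$ vectors $e_\theta=e_{\theta,n}$ at distinct Fourier frequencies. These vectors are orthogonal and have norm $\sqrt n$. By Cauchy–Schwarz, their coefficients have absolute sum at most $\sqrt m\,\rho^m\|h\|/\sqrt n$. □

**Lemma 2:** *Let $C$ be the constant of Lemma 1 for $m=4K+2$, and let $c=1/(5C^2)$. For large $n$, statement (a) holds, and (b)–(d) hold together with probability at least $1-n^{-c}$. Also, $\mathbb E\sqrt T=O(\sqrt{\ln n})$.*

*Proof:* A sinusoid of frequency $\omega$ is a combination of $e_\omega$ and $e_{-\omega}$. So Lemma 1 applies to every $h\in M_{2K+1}(A)$, with $\Lambda\subset\pm A$.

For (a), expand both $h$ and $h'$ by (12). The sets $\pm A$ and $\pm A'$ are at least $\delta$ apart on the circle. Frequencies $\theta,\theta'$ from the two expansions are therefore at least $\delta-2\pi m/n\ge\delta/2$ apart. By the geometric series,

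$$|\langle e_{\theta,u},e_{\theta',u'}\rangle|\le\frac1{|\sin((\theta-\theta')/2)|}\le\frac{2\pi}\delta.$$

Thus $|\langle h,h'\rangle|\le2\pi C^2\|h\|\|h'\|/(n\delta)$, which is (a).

For (b) and (c), put $W_\theta=n^{-1/2}\max_u|\langle\xi,e_{\theta,u}\rangle|$. By (12),

$$|\langle\xi,h\rangle|\le C\|h\|\max_\theta W_\theta\qquad\text{for all }h\in M_{2K+1}(A),\tag{13}$$

where $\theta$ ranges over the Fourier frequencies within $\pi m/n$ of $\pm A$.

If $W_\theta>r$, then one of the four walks $\pm\sum_{t\le u}\xi_t\cos\theta t$, $\pm\sum_{t\le u}\xi_t\sin\theta t$ exceeds $r\sqrt{n/2}$. Each such walk $S_u$ has independent centered Gaussian steps of total variance at most $n$. Lévy's reflection inequality gives $\Pr[\max_uS_u>y]\le2\Pr[S_n>y]\le e^{-y^2/(2n)}$ for $y>0$. Hence

$$\Pr[W_\theta>r]\le4e^{-r^2/4}.\tag{14}$$

Now apply a union bound in (13). With all $n$ Fourier frequencies and $r=3\sqrt{\ln n}$, it shows that (b) fails with probability at most $4n^{-5/4}$. For $A=A_{2\delta}$ only $O((\ln n)^2)$ frequencies occur. Taking $r=\sqrt{\ln n}/C$ shows that (c) fails with probability $O((\ln n)^2n^{-1/(4C^2)})$. The same bounds give $\Pr[\sqrt T>Cr]\le\min(1,4ne^{-r^2/4})$, and integrating over $r$ gives $\mathbb E\sqrt T=O(\sqrt{\ln n})$.

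For (d), consider the planes spanned by the sine and cosine at the frequencies $2\pi l/n$, $0<l<n/2$. They lie in $M_1$ and are mutually orthogonal. So $T$ is at least the maximum of $\lfloor(n-1)/2\rfloor$ independent $\chi^2_2$ variables, and for large $n$

$$\Pr[T\le\ln n]\le(1-n^{-1/2})^{\lfloor(n-1)/2\rfloor}\le e^{-\sqrt n/3}.$$

For large $n$, the three failure probabilities sum to at most $n^{-c}$. □

**Remark:** The finite setting of the appendix of [8] needs neither lemma. In our notation, the argument there reduces to the following. Take a dictionary of $N\ge2$ vectors $f_i$ that includes the $K$ true ones. Suppose that any $2K+1$ or fewer of them satisfy $\|\sum b_if_i\|^2\ge\kappa n\sum b_i^2$, where $\kappa n/\ln N\to\infty$. If $g$ is the best fit of order $K$ or $K+1$, then $g-s$ lies in one of at most $N^{K+1}$ fixed subspaces of dimension at most $2K+1$. The inequality $Q(g-s)\ge0$ and a union bound give $\|g-s\|^2=O_P(\ln N)$. Omitting a true vector would force $\|g-s\|^2\ge\kappa n\min_ja_j^2$. So with probability tending to one both fits use all the true vectors, and the first two lines of (6), restricted to the dictionary, are equal.
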